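# Consistency of conditional sampling for three-stage linear programs: a short proof for the iterated limit and a counterexample for the joint limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shapiro's consistency theorem for conditional sampling in three-stage linear stochastic programming, with the limit in the two sample sizes understood as an iterated one. The assumptions are the original ones, except that a uniform law of large numbers is weakened to a pointwise one. In fact, optimal values and solutions converge with probability one whenever the third-stage sample size exceeds a certain nonrandom function of the second-stage sample size. Read as a joint limit, the theorem is false, and we give a counterexample. Our proof does yield the joint limit under an additional uniformity condition or, for stationary sampling, an integrability condition.

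**Key words:** Multistage stochastic programming, Conditional sampling, Sample average approximation, Consistency, Convexity

## 1 Introduction

A multistage stochastic program usually has too many scenarios to be solved as it stands, and it is replaced by a program on a sampled scenario tree. One then wants to know whether the true optimal value and first-stage solutions are recovered as the tree grows. For two stages this is classical (see, e.g., [5]). With three stages there is a new feature: each term of the outer sample average is itself the optimal value of a sampled problem.

We work in the setting of Shapiro [10]. Write $x$, $y$, $u$ for the decisions at the three stages and $\xi_t=(c_t,B_t,A_t,b_t)$, $t=2,3$, for the data, in bold when they are random. Let $X_1:=\{x\ge0:A_1x=b_1\}$ and $X_2(x,\xi_2):=\{y\ge0:B_2x+A_2y=b_2\}$, and put

$$Q_3(y,\xi_3):=\inf\{c_3u:B_3y+A_3u=b_3,\ u\ge0\},\qquad h(y,\xi_2):=\mathbb E[Q_3(y,\boldsymbol\xi_3)\mid\boldsymbol\xi_2=\xi_2],$$

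$$Q_2(x,\xi_2):=\inf_{y\in X_2(x,\xi_2)}\{c_2y+h(y,\xi_2)\}.\tag{1.1}$$

The true problem, with optimal value $v^*$ and solution set $S$, is

$$\operatorname*{Min}_{x\in X_1}\ \big\{f(x):=c_1x+\mathbb E[Q_2(x,\boldsymbol\xi_2)]\big\}.\tag{1.2}$$

In *conditional sampling* one draws $\boldsymbol\xi_2^1,\boldsymbol\xi_2^2,\dots$ from the law of $\boldsymbol\xi_2$. For each $i$ one then draws $\boldsymbol\xi_3^{i1},\boldsymbol\xi_3^{i2},\dots$ from the conditional law of $\boldsymbol\xi_3$ at $\boldsymbol\xi_2^i$. The draws are not assumed independent. Put

$$\hat h^i_n(y):=\frac1n\sum_{j=1}^nQ_3(y,\boldsymbol\xi_3^{ij}),\qquad \widehat Q^i_n(x):=\inf_{y\in X_2(x,\boldsymbol\xi_2^i)}\{\boldsymbol c_2^iy+\hat h_n^i(y)\}.$$

The sampled problem, with optimal value $\hat v_{N_1,N_2}$ and solution set $\widehat S_{N_1,N_2}$, is

$$\operatorname*{Min}_{x\in X_1}\ \Big\{\hat f_{N_1,N_2}(x):=c_1x+\frac1{N_1}\sum_{i=1}^{N_1}\widehat Q^i_{N_2}(x)\Big\}.\tag{1.3}$$

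As in [10], expectations are assumed to be well defined. We set $\inf\emptyset=+\infty$ and $\infty-\infty=+\infty$, so that infeasibility prevails. All the functions above are then convex in the decision variable, possibly with infinite values. We write $\mathbb D(A,B):=\sup_{z\in A}\operatorname{dist}(z,B)$.

The main result of [10], Proposition 3.3, states that under assumptions (A1)–(A6), recalled below,

$$\hat v_{N_1,N_2}\to v^*\quad\text{and}\quad\mathbb D(\widehat S_{N_1,N_2},S)\to0\tag{1.4}$$

with probability one (w.p.1) as $N_1\to\infty$ and $N_2\to\infty$. This can be read as an *iterated* limit, first in $N_2$ and then in $N_1$, or as a *joint* limit, $\min\{N_1,N_2\}\to\infty$. Keehan and Royset [4, Section 1] credit Shapiro with consistency in the iterated sense. The argument in [10] aims at the joint limit. It uses the theorem on uniform convergence of convex functions [9, Theorem 10.8] at both stages and seeks uniformity in $x$, $y$ and $\xi_2$. Other multistage consistency theorems, such as those of Pennanen [7] and of [4], rest on epi-convergence and have different assumptions.

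Our aim is a proof which needs neither uniform convergence nor epi-convergence. In section 2 we prove one elementary statement about convex functions whose only input is convergence at countably many points. We apply it at each second-stage node separately, and then at the root. This gives the iterated limit, and somewhat more, under the assumptions of [10]. In section 3 we show that **under those assumptions the joint limit can fail**, and we give additional conditions under which the same proof delivers it.

## 2 Consistency of conditional sampling

The following deterministic statement is known in various forms; compare [10, Proposition 3.2] and [2, Theorem 1]. We prove it directly. The first half of the proof adapts the usual argument for continuity of a bounded convex function, and it replaces [9, Theorem 10.8]. The second half is the segment argument found, for example, in Hjort and Pollard [3, Lemma 2].

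**Proposition 2.1.** *Let $X\subset\mathbb R^p$ be closed and convex, and let $g,g_k:\mathbb R^p\to[-\infty,+\infty]$ be convex. Suppose that* (i) *the set $G$ of minimizers of $g$ over $X$ is nonempty and compact,* (ii) *$g$ is finite on an open set $U\supset G$,* (iii) *$g_k\to g$ pointwise on a dense subset $D$ of $U$. Then $\inf_Xg_k\to\inf_Xg$. Moreover, the set $G_k$ of minimizers of $g_k$ over $X$ is nonempty and compact for large $k$, and $\mathbb D(G_k,G)\to0$.*

*Proof.* We first show that

$$z_k\to z\in U\quad\text{implies}\quad g_k(z_k)\to g(z).\tag{2.1}$$

Choose finitely many points of $D$ whose convex hull contains a ball $B$ with center $z$ and radius $2r>0$. By (iii) and convexity, there is a constant $M$ such that $g_k\le M$ on $B$ for large $k$. Let $t\in(0,1)$ and take $d\in D$ with $\|d-z\|<tr$. For large $k$ the points $d+(z_k-d)/t$ and $z_k+(d-z_k)/t$ lie in $B$, so convexity gives

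$$g_k(z_k)\le(1-t)g_k(d)+tM,\qquad g_k(d)\le(1-t)g_k(z_k)+tM.$$

Let $k\to\infty$, then $d\to z$, then $t\downarrow0$. Since the finite convex function $g$ is continuous on $U$, we obtain (2.1). The same argument applies along subsequences.

Now let $v:=\inf_Xg$, fix $\bar z\in G$, and consider the convex sets

$$L_k:=\{z\in X:g_k(z)\le g_k(\bar z)\}.$$

They contain $\bar z$ and $G_k$, and $g_k(\bar z)\to v$ by (2.1). Take any $\varepsilon>0$ so small that the compact set $K_\varepsilon:=\{z:\operatorname{dist}(z,G)\le\varepsilon\}$ lies in $U$. Then $L_k\subset K_\varepsilon$ for large $k$. Otherwise, by convexity, infinitely many $L_k$ would contain a point at distance exactly $\varepsilon$ from $G$. A cluster point $z$ of these points would lie in $X\setminus G$ and satisfy $g(z)\le v$ by (2.1), which is impossible. Hence $\mathbb D(L_k,G)\to0$.

By (2.1) and compactness, $g_k$ is finite on $K_\varepsilon$ for large $k$. It is then continuous on the compact set $X\cap K_{\varepsilon/2}$, which eventually contains $L_k$. So $G_k$ is nonempty and compact. Finally, pick $z_k\in G_k$. Every subsequence of $(z_k)$ has a cluster point in $G$, and so (2.1) gives $\inf_Xg_k=g_k(z_k)\to v$. $\square$

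We now recall the assumptions of [10], keeping their numbering. Let $\Xi_2$ be the support of $\boldsymbol\xi_2$.

**(A1)** $S$ is nonempty and bounded.

**(A2)** $f$ is finite on an open set $V$ containing the closure of $S$.

**(A3)** For each $x\in V$, w.p.1, $\bar f_N(x):=c_1x+N^{-1}\sum_{i=1}^NQ_2(x,\boldsymbol\xi_2^i)$ tends to $f(x)$ as $N\to\infty$.

**(A4)** For all $x\in V$ and $\xi_2\in\Xi_2$, problem (1.1) has solutions, and they all lie in the interior of a fixed bounded set $W$.

**(A5)** $h$ is finite on $W\times\Xi_2$.

**(A6)** For each $y\in W$, each $i$ and each $\xi_2\in\Xi_2$, conditionally on $\boldsymbol\xi_2^i=\xi_2$, we have $\hat h_n^i(y)\to h(y,\xi_2)$ as $n\to\infty$ outside a null set, and this set does not depend on $\xi_2$.

We need only the following weaker form of (A6).

**(A7)** The same holds with a null set which may depend on $\xi_2$.

These assumptions make the solution sets at both stages compact. For $S$ this follows from continuity of $f$ on $V$. For (1.1) it follows from the standard fact that $h(\cdot,\xi_2)$ is lower semicontinuous, which can be seen as follows. Take $y_0\in\operatorname{int}W$ and $\rho>0$ such that $y_0\pm\rho e_l\in W$ for all coordinate vectors $e_l$. By (A5), the values of $Q_3(\cdot,\boldsymbol\xi_3)$ at $y_0$ and at these points are conditionally integrable. Hence this polyhedral function is almost surely proper and lower semicontinuous, and its subgradients at $y_0$ are bounded coordinatewise by integrable difference quotients. It therefore has an integrable lower bound on each bounded set, and Fatou's lemma applies.

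We can now prove the consistency theorem.

**Proposition 2.2.** *Suppose that* (A1)–(A5) *hold, together with* (A6) *or merely* (A7)*. Then there are nonrandom integers $m(1),m(2),\dots$ such that, w.p.1,* (1.4) *holds as $N_1\to\infty$ with $N_2\ge m(N_1)$, and the sets $\widehat S_{N_1,N_2}$ are eventually nonempty. In particular, w.p.1,*

$$\lim_{N_1\to\infty}\ \limsup_{N_2\to\infty}\ \Big(|\hat v_{N_1,N_2}-v^*|+\mathbb D(\widehat S_{N_1,N_2},S)\Big)=0.\tag{2.2}$$

*Proof.* Fix $i$ and a countable dense subset of $\operatorname{int}W$. By (A7), integrated over the law of $\boldsymbol\xi_2^i$, we have w.p.1 that $\hat h_n^i\to h(\cdot,\boldsymbol\xi_2^i)$ on this subset. For $x\in V$, assumptions (A4) and (A5) let us apply Proposition 2.1 to problem (1.1), with $X=X_2(x,\boldsymbol\xi_2^i)$ and $U=\operatorname{int}W$. Thus, w.p.1,

$$\Delta_m^i(x):=\sup_{n\ge m}\big|\widehat Q_n^i(x)-Q_2(x,\boldsymbol\xi_2^i)\big|\ \downarrow\ 0\quad\text{as }m\to\infty.\tag{2.3}$$

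By the triangle inequality,

$$\sup_{N_2\ge m}\big|\hat f_{N_1,N_2}(x)-f(x)\big|\le\frac1{N_1}\sum_{i=1}^{N_1}\Delta_m^i(x)+\big|\bar f_{N_1}(x)-f(x)\big|.\tag{2.4}$$

Let $D=\{d_1,d_2,\dots\}$ be dense in $V$. By (2.3) we can choose $m(N)$ such that

$$\mathbb P\Big(\max_{i,l\le N}\Delta^i_{m(N)}(d_l)>1/N\Big)\le2^{-N}.$$

Now use the Borel–Cantelli lemma and (A3) in (2.4). Outside one null set, $\hat f_{N_1,N_2}\to f$ pointwise on $D$ along every sequence of pairs with $N_1\to\infty$ and $N_2\ge m(N_1)$. Proposition 2.1, with $X=X_1$ and $U=V$, completes the proof. $\square$

The proof never handles more than finitely many nodes and first-stage points at once. This is why it needs no uniform law of large numbers, and no null set or compact set common to all $\xi_2$. Coupling the two sample sizes is a familiar device for nested averages; see, e.g., [8, Theorem 2].

For the optimal values, the inner limit in (2.2) actually exists once $N_1$ is large. Indeed, Proposition 2.1 shows that the minimizers of $\bar f_{N_1}$ over $X_1$ eventually form a nonempty compact subset of $V$. By (2.3), a second application then gives $\hat v_{N_1,N_2}\to\min_{X_1}\bar f_{N_1}$ as $N_2\to\infty$. So $\lim_{N_1}\lim_{N_2}\hat v_{N_1,N_2}=v^*$ w.p.1.

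## 3 Joint growth of the sample sizes

The restriction $N_2\ge m(N_1)$ in Proposition 2.2 cannot be removed. Nor can $m(\cdot)$ be chosen independently of the problem.

**Proposition 3.1.** *Let $n(N)$ be any sequence of positive integers tending to infinity, for example $n(N)=N$. There are a three-stage linear program and a conditional sampling scheme satisfying* (A1)–(A6) *for which*

$$\liminf_{N\to\infty}\ \mathbb P\Big(\hat v_{N,n(N)}\le v^*-3\ \text{ and }\ \mathbb D(\widehat S_{N,n(N)},S)=\sqrt2\Big)\ge\frac12.$$

*Proof.* Take nonnegative decisions $x=(s,s')$, $y=(y_1,y_2,y_3)$ and $u=(u_1,u_2)$, with the following data:

$$\begin{array}{lll}
\text{stage 1:}&\text{cost } s,& s+s'=1;\\
\text{stage 2:}&\text{cost } y_1,& y_2=\boldsymbol ay_1,\quad y_1+y_3=1+s;\\
\text{stage 3:}&\text{cost } \boldsymbol\eta(u_1-u_2),& u_1-u_2=y_2.
\end{array}$$

Here $\boldsymbol\eta=\pm1$ with equal probabilities. Independently of it, $\boldsymbol a:=3\boldsymbol\kappa\max_{l\le\boldsymbol\kappa}n(l)$, where $\boldsymbol\kappa$ is a positive integer with $\mathbb P(\boldsymbol\kappa\ge k)=k^{-1/2}$. Draw i.i.d. copies $\boldsymbol\kappa^i$, giving values $\boldsymbol a^i$. At every node use the same i.i.d. sample $\boldsymbol\eta^1,\boldsymbol\eta^2,\dots$, independent of the $\boldsymbol\kappa^i$. This scheme is expressly admitted in [10]. Let $\bar{\boldsymbol\eta}_n$ be the mean of the first $n$ signs.

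We have $Q_3(y,\xi_3)=\eta y_2$ for all $y\in\mathbb R^3$, and so $h=0$. For $s\ge-1$, problem (1.1) has value $0$ and the unique solution $(0,0,1+s)$. Hence $f(x)=s$ there, $v^*=0$ and $S=\{(0,1)\}$. Assumptions (A1)–(A5) hold with $V=\{x:|s|<1\}$ and $W=\{y:\|y\|<3\}$. Also $\hat h_n^i(y)=\bar{\boldsymbol\eta}_ny_2\to0$ outside a single null set, even uniformly in $i$, in $\xi_2$ and in $y\in W$. So (A6) holds.

On the other hand, $\widehat Q_n^i(x)=\min_{0\le y_1\le1+s}(1+\boldsymbol a^i\bar{\boldsymbol\eta}_n)y_1$. Therefore, on $X_1$,

$$\hat f_{N,n}(x)=s-(1+s)R,\qquad R:=\frac1N\sum_{i=1}^N\max\{0,\,-1-\boldsymbol a^i\bar{\boldsymbol\eta}_n\}.$$

Let $n=n(N)$. With probability $1-(1-N^{-1/2})^N\to1$, some $i\le N$ has $\boldsymbol\kappa^i\ge N$, and hence $\boldsymbol a^i\ge3Nn$. With probability tending to $1/2$ we have $\bar{\boldsymbol\eta}_n<0$, and hence $\bar{\boldsymbol\eta}_n\le-1/n$. When both events occur, $R\ge(3N-1)/N\ge2$. The only solution of (1.3) is then $(1,0)$, and its value is $1-2R\le-3$. $\square$

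The example locates the step of the proof in [10] which fails. That proof passes from uniform convergence of $\hat h^i_n$ on a compact set containing the true solutions to convergence of $\widehat Q^i_n$ uniformly in $\xi_2$. The sampled solutions at each node do eventually enter that set, but the sample size at which they do so depends on the node.

Unbounded data are not essential for failure of the joint limit. In the example take $\boldsymbol a\equiv2$, delete $y_3$ and the constraint containing it, and sample independently at different nodes. There are now only two scenarios, and the assumptions still hold, since $\Xi_2$ is a single point. A node whose first $n$ signs all equal $-1$ has $\widehat Q_n^i\equiv-\infty$. Hence, w.p.1, for every $N_2$ we have $\hat v_{N_1,N_2}=-\infty$ once $N_1$ is large.

Inequality (2.4) shows what has to be added. Call $(\boldsymbol\xi_2^i,\boldsymbol\xi_3^{i1},\boldsymbol\xi_3^{i2},\dots)$ the $i$-th *branch*. The sequence of branches is stationary if the branches are i.i.d. It is also stationary if the $\boldsymbol\xi_2^i$ are i.i.d. and share one third-stage sample independent of them.

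**Proposition 3.2.** *In addition to* (A1)–(A5) *and* (A7)*, suppose that for each $x\in V$ one of the following holds:*

(i) *$\sup_i\Delta_m^i(x)\to0$ w.p.1 as $m\to\infty$;*

(ii) *the sequence of branches is stationary, and $\mathbb E[\Delta_m^1(x)]<\infty$ for some $m$.*

*Then* (1.4) *holds w.p.1 as $\min\{N_1,N_2\}\to\infty$.*

*Proof.* Fix $x\in V$ and let $Y_m:=\limsup_{N\to\infty}N^{-1}\sum_{i=1}^N\Delta_m^i(x)$, which is nonincreasing in $m$. Under (i), clearly $Y_m\downarrow0$ w.p.1. Under (ii) we use Birkhoff's theorem: the averages of an integrable stationary sequence converge w.p.1 to a variable with the same mean [6, Chapter 1]. It gives $\mathbb E[Y_m]=\mathbb E[\Delta_m^1(x)]$ for large $m$. This tends to zero by (2.3) and dominated convergence, so again $Y_m\downarrow0$ w.p.1.

By (2.4) and (A3), it follows that w.p.1 $\hat f_{N_1,N_2}\to f$ on a countable dense subset of $V$ as $\min\{N_1,N_2\}\to\infty$. Apply Proposition 2.1. $\square$

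Applying the ergodic theorem to tail suprema is a classical device; see Breiman [1].

Condition (i) is implied by the uniform convergence asserted in the step of [10] discussed above. So we obtain the joint limit in every case in which that assertion is true. Here are two such cases.

* Suppose that $\Xi_2$ is finite and that nodes with equal data share their third-stage sample. Then there are only finitely many distinct branches, and (i) follows from (2.3).
* Suppose that the stages are independent, that all nodes share one third-stage sample, and that for each $x\in V$ the sets $X_2(x,\xi_2)$, $\xi_2\in\Xi_2$, lie in one compact set $C\subset\operatorname{int}W$. Then $h$ and $\hat h_n$ do not depend on the node, and $\Delta_m^i(x)\le\sup_{n\ge m}\sup_C|\hat h_n-h|$. This tends to zero w.p.1 by (2.1) and compactness.

Condition (ii) can be checked by a moment bound. Suppose that the branches are stationary and that each third-stage sample is conditionally i.i.d. Suppose also that $|Q_3(y,\xi_3)|\le Z(\xi_2,\xi_3)$ for all $y\in X_2(x,\xi_2)$, where $\mathbb E[Z\log^+Z]<\infty$. Then

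$$\Delta_1^1(x)\le\sup_n\frac1n\sum_{j=1}^nZ(\boldsymbol\xi_2^1,\boldsymbol\xi_3^{1j})+\mathbb E\big[Z(\boldsymbol\xi_2^1,\boldsymbol\xi_3^{11})\mid\boldsymbol\xi_2^1\big].$$

The right side is integrable by Wiener's dominated ergodic theorem [6, Chapter 1], according to which the averages of a nonnegative stationary sequence with this moment have an integrable supremum. The same moment governs Smythe's strong law for double arrays [11].

For i.i.d. branches, the integrability in (ii) is also necessary for $\hat f_{N_1,N_2}(x)\to f(x)$ w.p.1 in the joint limit. Indeed, that convergence and (A3) give an $m$ such that, with positive probability, $|\hat f_{N,n}(x)-\bar f_N(x)|\le1$ for all $N,n\ge m$. On this event, subtracting consecutive partial sums gives $\Delta_m^N(x)\le2N$ for all $N>m$. The variables $\Delta_m^N(x)$, $N\ge1$, are i.i.d., so the second Borel–Cantelli lemma forces their mean to be finite. In particular, when $X_1=\{x\}$, this integrability at $x$ is necessary for joint convergence of the optimal values.

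## 4 Conclusions

In the iterated sense, consistency of conditional sampling for three-stage linear programs follows from one elementary property of convex functions, used once at each of the first two stages. Assumptions (A1)–(A5) of [10] and a pointwise law of large numbers suffice. They give convergence of optimal values and solutions w.p.1 as $N_1\to\infty$ with $N_2\ge m(N_1)$, for a nonrandom function $m$ depending on the problem and the sampling scheme.

Under (A1)–(A6) alone the joint limit can fail, and no prescribed growth of $N_2$ with $N_1$ works for all problems. The joint limit does hold if the errors at the second-stage nodes vanish uniformly, or if the branches are stationary and these errors have an integrable envelope.
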